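\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\X{\mathcal X}\def\Y{\mathcal Y}\def\Z{\mathcal Z}
\def\E{\mathcal E}\def\N{\mathcal N}\def\D{\mathcal D}
\def\U{\mathcal U}\def\R{\mathbb R}\def\C{\mathbb C}
\def\T{\mathbb T}\def\K{\mathbb K}

\begin{document}
\title{Alternating Preconditioned Gradient Descent for Third-Order CP Estimation Tolerates Exactly One Surplus Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating preconditioned gradient descent (APGD) was designed to keep a linear rate when a matrix or low-tubal-rank tensor is ill-conditioned and its rank is overestimated. We determine how far this robustness extends to the CP model, where APGD includes alternating least squares (ALS). For third-order tensors the answer is exactly one surplus component. Suppose that the target has $r_\star$ components and satisfies a Kruskal-type condition. With $r_\star$ or $r_\star+1$ components, APGD and ALS converge linearly from every factorization whose product is near the target. This holds for every restricted smooth and strongly convex loss, at a rate independent of the component weights. With $r_\star+2$ components it fails for every target with $r_\star\ge3$ and linearly independent factors. On open sets of initial points with error $\varepsilon$, both methods need $\Omega(1/\varepsilon)$ steps to halve the error, and no descent method that changes one factor at a time has a uniform linear rate. The main tool is a Lipschitz form of Kruskal's uniqueness theorem for tensors of any order, which assumes no bound on the competing decomposition. We prove it by integrating along loops of an algebraic curve.
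\end{abstract}

\begin{IEEEkeywords}
CP decomposition, alternating least squares, over-parameterization, preconditioning, Kruskal's theorem.
\end{IEEEkeywords}

\section{Introduction}

Many problems in signal processing and machine learning ask for a tensor that is a sum of a few rank-one components. Given a loss $f$ on $\R^{n_1\times n_2\times n_3}$ and a rank estimate $r$, the CP approach solves
\begin{equation}
\min_{A}f(\Phi(A)),\qquad \Phi(A)=\sum_{j=1}^r a_{1j}\otimes a_{2j}\otimes a_{3j},
\label{eq:cp}
\end{equation}
where $A=(A_1,A_2,A_3)$ and $a_{mj}$ is column $j$ of $A_m\in\R^{n_m\times r}$. The components of the target may differ greatly in size, and their number is rarely known.

For matrices, preconditioning addresses both difficulties \cite{tong,precgd,xu,liumat}. Liu, Han, Tang, Fan and Wang \cite{liu} carried this approach to the t-SVD model with their APGD algorithm. They pointed out that surplus components can be present even when the tubal-rank is known, and they asked for a method that withstands both ill-conditioning and over-parameterization for general losses.

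A low-tubal-rank tensor is a complex CP sum whose third factors are fixed Fourier vectors. When the third factors must also be learned, the APGD update becomes
\begin{equation}
A_m\leftarrow A_m-\eta\,\nabla_{A_m}f(\Phi(A))\,(K_m^\top K_m+\lambda I)^\dagger,
\label{eq:apgd}
\end{equation}
where $K_m$ is the Khatri--Rao product of the other two factors. For the squared distance, $\eta=1$ and $\lambda=0$ give an ALS step. The matrix arguments do not apply here, because CP has no Eckart--Young theorem and a convergent sequence of tensors can have diverging components \cite{desilva}. This leads to the following question: \textbf{how much over-parameterization can alternating preconditioning tolerate once all three factors are unknown?}

\begin{algorithm}[t]
\caption{APGD for the CP model}
\begin{algorithmic}[1]
\STATE \textbf{Input:} factors $A$, loss $f$, step size $\eta$
\FOR{$t=1$ to $T$}
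\STATE for $m=1,2,3$ in turn, choose $\lambda\ge0$ and apply \eqref{eq:apgd}
\STATE $\X_t=\Phi(A)$
\ENDFOR
\STATE \textbf{return} $\X_T$
\end{algorithmic}
\end{algorithm}

\subsection{Our contributions}
\begin{itemize}
\item We prove that one surplus component is harmless (Theorem~\ref{thm:main}). Only the initial tensor has to be near the target. Its factors may be arbitrarily large or degenerate, and the rank may exceed every dimension.
\item We prove that two surplus components destroy the linear rate, even for orthogonal targets with equal weights (Theorem~\ref{thm:lower}). No damping, column rescaling or other monotone block update repairs this.
\item We prove a stable version of Kruskal's theorem and of its generalization by Lovitz and Petrov (Theorem~\ref{thm:kruskal}). It needs no boundedness assumption, is uniform in the weights, and allows surplus terms. In particular, diverging components cannot occur at the correct rank near a tensor that satisfies Kruskal's condition.
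\end{itemize}

\subsection{Related work}
\textbf{Over-parameterized low-rank estimation.}
Besides the works above, Luo and Zhang \cite{luo} treat overestimated Tucker ranks, and Agyei-Kodie et al.\ \cite{agyei} relate the tubal landscape to the multi-rank. D\'iaz, Jiang and Labassi \cite{diaz} give a general preconditioning framework. Their applications include over-parameterized matrices and CP at the exact rank.

\textbf{Convergence of ALS.}
Uschmajew \cite{usch12} proved local linear convergence for CP under a rank condition on the Hessian. He later identified rank overestimation as an obstacle to the analysis of unregularized methods \cite{usch15}. Slow phases, called swamps, are well documented \cite{mitchell,mohlenkamp}, and sublinear examples appear in \cite{espig}. The swamp constructed here is caused by over-parameterization alone: the target is exactly representable, the factors are bounded, and all subproblems are uniformly well conditioned. At the much larger width $r\gtrsim r_\star^2$, a variant of ALS succeeds from random initialization \cite{arv}. Our question concerns all initial points near the target.

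\textbf{Uniqueness and stability of CP.}
Lovitz and Petrov \cite{lp} generalized Kruskal's theorem \cite{kruskal} through a splitting theorem for exact relations among rank-one tensors, and they also treated decompositions with surplus terms. A related Kneser theorem appears in \cite{mz}. We use the subset condition and the counting argument of \cite{lp}, and our Lemma~\ref{lem:split} extends their splitting to approximate relations. The robust Kruskal theorem of \cite{bcv} assumes that both decompositions are bounded. The condition number of \cite{bv} describes nearby decompositions only. Evert and De Lathauwer \cite{evert} obtain explicit neighborhoods without diverging components when two factor matrices have full column rank. Our proof of Lemma~\ref{lem:split} was suggested by an idea from the theory of abelian varieties: a curve in a fiber of an addition map forces invariance under a subgroup \cite{debarre}.

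\section{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and ``rank'' means CP rank. A tensor is identified with its multilinear form, and $\times_m$ denotes contraction in mode $m$.

\begin{definition}[Block space]
$\T_m(A)$ is the linear space of tensors obtained from $\Phi(A)$ by replacing $A_m$ with an arbitrary matrix. Its orthogonal projector is $P_m$.
\end{definition}

The space $\T_m(A)$ does not depend on $A_m$, and it is invariant under linear maps acting in mode $m$. The update \eqref{eq:apgd} changes $\X=\Phi(A)$ by
\begin{equation}
\Delta=-\eta\,\Pi\nabla f(\X),\qquad 0\preceq\Pi\preceq P_m,
\label{eq:step}
\end{equation}
where $\Pi$ multiplies the mode-$m$ unfolding on the right by $K_m(K_m^\top K_m+\lambda I)^\dagger K_m^\top$. We call the damping \emph{small} if $\lambda$ is at most every positive eigenvalue of $K_m^\top K_m$. This includes $\lambda=0$ and gives $\Pi\succeq P_m/2$. By ALS we mean exact minimization of $f$ over $\T_m(A)$, using the factor of least norm.

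\begin{definition}[Limits]
Several proofs examine a sequence of counterexamples indexed by $\nu$. To avoid repeated extraction of subsequences, we fix a free ultrafilter on $\mathbb N$. A statement holds for \emph{most} $\nu$ if it holds on a member of the ultrafilter. The symbols $\lim$, $O(\cdot)$ and $o(\cdot)$ are understood in this sense, and $\nu$ is usually suppressed.
\end{definition}

Every bounded sequence of vectors, and every sequence of subspaces of a fixed Euclidean space, then has a limit. A choice among finitely many alternatives is constant for most $\nu$.

\section{Main results}

\subsection{Problem formulation and assumptions}
The target is
\[
\X_\star=\sum_{i=1}^{r_\star}\Y_i,\qquad \Y_i=\sigma_i\,y_{1i}\otimes\cdots\otimes y_{di},
\]
with unit \emph{directions} $y_{mi}$ and \emph{weights} $\sigma_i>0$. The order is $d=3$ unless stated otherwise. Put $\sigma_{\min}=\min_i\sigma_i$ and
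\[
d_m(S)=\dim\operatorname{span}\{y_{mi}:i\in S\},\qquad S\subseteq[r_\star].
\]

\begin{assumption}[Restricted smoothness and convexity]\label{as:f}
The loss $f$ is differentiable, and there are $0<\mu\le L$ with
\[
\tfrac\mu2\|\Z\|^2\le f(\X+\Z)-f(\X)-\langle\nabla f(\X),\Z\rangle\le\tfrac L2\|\Z\|^2
\]
whenever $\X$, $\Z$ and $\X+\Z$ have rank at most $4r$.
\end{assumption}

We measure noise by
\[
\xi=\sup\{\langle\nabla f(\X_\star),\Z\rangle:\operatorname{rank}\Z\le4r,\ \|\Z\|=1\}.
\]
It vanishes if $\X_\star$ minimizes $f$. The step size is $\eta=\gamma/L$ with $0<\gamma<2$. For ALS we set $\gamma=1$ in all bounds.

\begin{assumption}[Kruskal-type condition]\label{as:k}
Let $D(S)=d_1(S)+d_2(S)+d_3(S)$. Then $D(S)\ge2|S|+2$ whenever $|S|\ge2$. If $r=r_\star+1$, then also $D(S)\ge2|S|+3$ whenever $|S|\ge3$.
\end{assumption}

This holds if the directions are linearly independent in each mode. More generally, let $k_m$ be the largest $k$ such that any $k$ directions in mode $m$ are independent. For $s=r-r_\star\in\{0,1\}$, Assumption~\ref{as:k} follows from
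\[
k_1+k_2+k_3\ge r+r_\star+2,
\]
which is Kruskal's condition when $s=0$. Indeed, this forces $k_m\ge2+s$. The concave function $p\mapsto\sum_m\min(k_m,p)-2p$ then equals $2$ at $p=2$, and it is at least $2+s$ at $p=2+s$ and at $p=r_\star$.

\subsection{Main theorems}

\begin{theorem}[One surplus component]\label{thm:main}
Let $r\in\{r_\star,r_\star+1\}$, and let Assumptions~\ref{as:f} and~\ref{as:k} hold. There are $\rho>0$ and $q\in(0,1)$, depending only on the directions, $L/\mu$ and $\gamma$, with the following property. From any initial factors with
\[
\|\X_0-\X_\star\|+\xi/\mu\le\rho\,\sigma_{\min},
\]
both ALS and APGD with small damping satisfy, for all $t\ge0$,
\[
\|\X_t-\X_\star\|\le\sqrt{L/\mu}\,\Big(2q^t\|\X_0-\X_\star\|+13\,\xi/\mu\Big).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\begin{theorem}[Two surplus components]\label{thm:lower}
Let $r_\star\ge3$, let the directions be linearly independent in each mode, and let $r=r_\star+2$. There is $c>0$, depending only on $\X_\star$, such that for every $\varepsilon_0>0$ the following holds on a nonempty open set of initial factors. The initial error $\varepsilon$ lies in $(0,\varepsilon_0)$, and any sequence of one-factor updates that brings the error to $\varepsilon/2$ or below has tensor increments with
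\[
\textstyle\sum_l\|\Delta_l\|\ge c\sqrt\varepsilon .
\]
Consequently, under Assumption~\ref{as:f} with $\xi=0$, halving the error takes
\begin{enumerate}
\item $\Omega(1/\varepsilon)$ steps for ALS and for APGD with any damping;
\item $\Omega(\varepsilon^{-1/2})$ steps for every method that changes one factor at a time and never increases $f$.
\end{enumerate}
The implied constants depend on $\X_\star$, $L/\mu$ and $\gamma$. For $r>r_\star+2$, statement 1) holds from the same points padded with zero columns.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:fail}.\end{IEEEproof}

\begin{theorem}[Stable Kruskal theorem]\label{thm:kruskal}
Let $d\ge3$ and $s\ge0$ be integers, and suppose that
\begin{equation}
\sum_{m=1}^d(d_m(S)-1)\ge2|S|-1+s\quad\text{whenever }|S|\ge2.
\label{eq:lp}
\end{equation}
There is $C$, depending only on the directions and $s$, with the following property. Let $\Z_1,\dots,\Z_{r_\star+s}$ be any tensors of rank at most one such that
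\[
\varepsilon:=\Big\|\sum_j\Z_j-\X_\star\Big\|<\sigma_{\min}/C .
\]
Then their indices can be partitioned into $J_0,J_1,\dots,J_{r_\star}$, with $J_0$ possibly empty, so that
\[
\Big\|\sum_{j\in J_i}\Z_j-\Y_i\Big\|\le C\varepsilon\qquad(0\le i\le r_\star),
\]
where $\Y_0=0$. For $s=0$ this says that $\|\Z_i-\Y_i\|\le C\varepsilon$ after a permutation.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:kruskal}.\end{IEEEproof}

\begin{remark}[\textbf{Sharp threshold}]
For every target with $r_\star\ge3$ and independent directions, a uniform local linear rate holds for $r\ge r_\star$ if and only if $r\le r_\star+1$. In that range the rate does not depend on $\kappa=\max_i\sigma_i/\sigma_{\min}$.
\end{remark}

\begin{remark}[\textbf{Comparison with Kruskal's theorem}]
For $s=0$, condition \eqref{eq:lp} is that of \cite{lp}, and the case $\varepsilon=0$ is their uniqueness theorem over $\R$. Uniqueness and compactness alone do not give Theorem~\ref{thm:kruskal}, since the $\Z_j$ range over an unbounded set and may nearly cancel. For independent directions, \eqref{eq:lp} allows any $s\le d-3$.
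\end{remark}

\begin{remark}[\textbf{Rebalancing and constants}]
Rescaling columns while preserving each component does not change the block spaces. It may therefore be inserted anywhere in Theorems~\ref{thm:main} and~\ref{thm:lower}. The constants $C$, $\rho$ and $q$ come from limit arguments and are not explicit.
\end{remark}

\subsection{Why APGD fails with two surplus components}\label{sec:fail}
With two surplus components, two families of exact decompositions can cross. At distance $h$ from the crossing the error can be of order $h^2$, yet no short path removes it.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
In each mode choose a basis $e_1,e_2,\dots$, not necessarily orthonormal, with $\Y_i=e_i\otimes e_i\otimes e_i$. Put $g=e_1+e_2$ and
\begin{align*}
\Z_1&=-(e_2+\alpha g)\otimes\big(e_1+\beta(g+e_3)\big)\otimes g,\\
\Z_2&=g\otimes e_1\otimes(e_1+\alpha g),\\
\Z_3&=(e_2+e_3)\otimes e_3\otimes e_3,\\
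\Z_4&=e_2\otimes(g+e_3)\otimes\big(\tfrac12(e_2-e_3)+\beta g\big),\\
\Z_5&=e_2\otimes(g-e_3)\otimes\tfrac12(e_2+e_3).
\end{align*}
Together with $\Y_4,\dots,\Y_{r_\star}$, these terms define factors $A(\alpha,\beta)$ of width $r_\star+2$. Write $e_{ijk}=e_i\otimes e_j\otimes e_k$. At $A^\circ=A(0,0)$ we have
\begin{gather*}
\Z_1+\Z_2=e_{111}-e_{212},\qquad \Z_3=e_{233}+e_{333},\\
\Z_4+\Z_5=e_{212}+e_{222}-e_{233}.
\end{gather*}
The terms linear in $\alpha$ or $\beta$ cancel, so
\[
\Phi(A(\alpha,\beta))=\X_\star+\alpha\beta\,\U,\qquad \U=-g\otimes(g+e_3)\otimes g .
\]

All three Khatri--Rao matrices have full column rank at $A^\circ$. It suffices to check the first five terms. Their first factors take the three independent values $e_2$, $g$ and $e_2+e_3$. Terms $1,4,5$ share $e_2$, and they have independent second factors and independent third factors. This settles $K_2$ and $K_3$. For $K_1$, expand the second factors in the basis $e_1,g,e_3$. The $e_1$ part of a linear relation eliminates terms $1,2$, the $g$ part eliminates terms $4,5$, and only term $3$ remains.

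Next consider the trilinear form $\psi(x,y,z)=x_1(y_2z_3+y_3z_2)$ in these coordinates. Every term $x\otimes y\otimes z$ of $A^\circ$ satisfies
\[
y_2z_3+y_3z_2=x_1y_2=x_1y_3=x_1z_2=x_1z_3=0 .
\]
Hence $\psi$ vanishes on $\sum_m\T_m(A^\circ)$, which is the range of the derivative $\Phi'(A^\circ)$. Since $\psi(\U)=-1$, the component $\U_\perp$ of $\U$ orthogonal to this range is nonzero. Put $\N=\U_\perp/\|\U_\perp\|$, and choose $W$ with $\Phi'(A^\circ)W=\U_\perp-\U$.

For small $h>0$, take the open ball of radius $h^3$ around $A(h,h)+h^2W$. Its points are within $O(h)$ of $A^\circ$ and satisfy
\[
\X_0-\X_\star=h^2\U_\perp+O(h^3).
\]
On a fixed neighborhood of $A^\circ$, the least singular values of the $K_m$ are bounded below and the $P_m$ are Lipschitz in $A$. Also $P_m\N=0$ at $A^\circ$. A one-factor update from a point $A$ of this neighborhood, with tensor increment $\Delta$, therefore moves $A$ by at most $C_1\|\Delta\|$ and satisfies
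\[
|\langle\N,\Delta\rangle|\le C_1\|A-A^\circ\|\,\|\Delta\| .
\]
Suppose that $\sum_l\|\Delta_l\|\le c_0h$ with $c_0\le1$. By induction the factors stay within $C_2h$ of $A^\circ$. The final tensor $\X$ then obeys
\[
\langle\N,\X-\X_\star\rangle\ge h^2\|\U_\perp\|-C_1C_2c_0h^2-O(h^3).
\]
This exceeds $\varepsilon/2$ when $c_0$ and $h$ are small. As $\varepsilon\asymp h^2$, the length bound follows.

For ALS and APGD, the descent inequality \eqref{eq:descent} below gives $\sum_l\|\Delta_l\|^2=O(\varepsilon^2)$. So $T$ steps have length $O(\varepsilon\sqrt T)$, which proves 1). Any monotone method keeps the error at most $\varepsilon\sqrt{L/\mu}$, so each step has length $O(\varepsilon)$, which proves 2). Finally, ALS and APGD leave a component with three zero factors unchanged.
\end{IEEEproof}

\subsection{Proof sketch}
Both algorithms satisfy, for any damping,
\begin{equation}
f(\X)-f(\X+\Delta)\ge b\mu\|\Delta\|^2,\qquad b=\frac{2-\gamma}{2\gamma}.
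\label{eq:descent}
\end{equation}
For APGD, \eqref{eq:step} gives $\langle\nabla f(\X),\Delta\rangle\le-\|\Delta\|^2/\eta$, and we apply smoothness. For ALS we apply strong convexity on $\T_m$.

It remains to show that the steps are not too short. A bound for a single block, as stated in \cite[Lemma 6]{liu}, is not available: after exact minimization the block gradient vanishes, while the error need not. We treat a whole sweep, in three stages.

First, algebraic curves of bounded degree carry short loops with nonzero winding numbers.

\begin{lemma}\label{lem:loop}
Let $\Gamma\subset\C^N$ be a sequence of irreducible algebraic curves of bounded degree. Suppose that they contain points converging to a point with no zero coordinate. Then there are $C$ and a nonzero $a\in\mathbb Z^N$ such that, for most $\nu$, $\Gamma$ contains a finite union $\ell$ of closed loops of total length at most $C$, on which
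\[
C^{-1}\le|u_k|\le C,\qquad \oint_\ell\frac{du_k}{u_k}=2\pi\mathrm i\,a_k\quad(k\in[N]).
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:loop}.\end{IEEEproof}

Second, integration along these loops splits approximate relations among rank-one tensors. Winding numbers are exact integers, so large coefficients do not amplify the error.

\begin{lemma}[Stable splitting]\label{lem:split}
Let $n\ge2$, and let $\U_j=x_{1j}\otimes\cdots\otimes x_{dj}$, $j\in[n]$, be sequences of rank-one tensors with unit factors. Put $\delta_m=\dim\operatorname{span}\{\lim x_{mj}:j\in[n]\}$. If
\[
\textstyle\sum_m(\delta_m-1)\ge n-1,
\]
then there are $C$ and a nonempty $I\subsetneq[n]$ such that, for most $\nu$ and all $w\in\R^n$,
\[
\Big\|\sum_{j\in I}w_j\U_j\Big\|\le C\Big\|\sum_{j=1}^nw_j\U_j\Big\| .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:split}.\end{IEEEproof}

Third, with one surplus component the splitting leaves only three nontrivial configurations. In each of them the error nearly lies in the sum of the block spaces.

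\begin{lemma}\label{lem:sweep}
Let $r\in\{r_\star,r_\star+1\}$ and let Assumption~\ref{as:k} hold. For each $\theta>0$ there is $C_\theta\ge1$, depending only on $\theta$ and the directions, with the following property. Let $A^{(m)}$ differ from $A^{(m-1)}$ only in factor $m$, for $m=1,2,3$. Write $\X^{(m)}=\Phi(A^{(m)})$, $\T_m=\T_m(A^{(m)})$, $\E=\X^{(0)}-\X_\star$ and $\varepsilon=\|\E\|$. If
\[
\varepsilon\le\frac{\sigma_{\min}}{C_\theta},\qquad \Lambda:=\sum_{m=1}^3\|\X^{(m)}-\X^{(m-1)}\|\le\frac\varepsilon{C_\theta},
\]
then there are $\D_m\in\T_m$ with $\|\D_m\|\le C_\theta\varepsilon$ and $\|\E-\sum_m\D_m\|\le\theta\varepsilon$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:sweep}.\end{IEEEproof}

\section{Analysis of stylized applications}

\subsection{Low-rank tensor factorization}
Let $f(\X)=\frac12\|\X-\X_\star-\mathcal W\|^2$, where $\mathcal W$ is an arbitrary noise tensor.

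\begin{corollary}
Let $r=r_\star$ and let Assumption~\ref{as:k} hold. If $\|\mathcal W\|<\sigma_{\min}/(2C)$, with $C$ from Theorem~\ref{thm:kruskal} for $s=0$, then \eqref{eq:cp} has a minimizer. Every decomposition with $f(\Phi(A))\le f(\X_\star)$ has components within $2C\|\mathcal W\|$ of the $\Y_i$, up to order.
\end{corollary}
\begin{IEEEproof}
Such a decomposition has error at most $2\|\mathcal W\|$, so Theorem~\ref{thm:kruskal} applies. The corresponding tuples of components form a nonempty compact set, on which the minimum is attained.
\end{IEEEproof}

Theorem~\ref{thm:main} applies to this loss with $L=\mu=1$ and $\xi\le\|\mathcal W\|$. It therefore covers classical CP-ALS.

\subsection{Low-rank tensor recovery}
Let $f(\X)=\frac12\|\mathfrak M(\X-\X_\star)-z\|^2$, where $\mathfrak M$ is linear and $z$ is noise. Suppose that, for some $\delta<1$ and all $\Z$ of rank at most $4r$,
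\[
(1-\delta)\|\Z\|^2\le\|\mathfrak M(\Z)\|^2\le(1+\delta)\|\Z\|^2 .
\]

\begin{corollary}
Theorem~\ref{thm:main} holds for this loss with $\mu=1-\delta$, $L=1+\delta$ and $\xi\le\sqrt{1+\delta}\,\|z\|$. If $z=0$, the lower bounds of Theorem~\ref{thm:lower} hold however small $\delta$ is.
\end{corollary}
\begin{IEEEproof}
The middle expression in Assumption~\ref{as:f} equals $\frac12\|\mathfrak M(\Z)\|^2$, and $\langle\nabla f(\X_\star),\Z\rangle=-\langle z,\mathfrak M(\Z)\rangle$.
\end{IEEEproof}

\section{Conclusion}
In third-order CP estimation, alternating preconditioning removes the effect of unequal weights and of one surplus component, but not of two. The positive result rests on a Lipschitz form of Kruskal's theorem that holds without bounded factors. Our guarantees are local and do not supply an initialization. Explicit constants, and the convergence threshold for tensors of higher order, remain open.

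\begin{thebibliography}{99}
\bibitem{desilva} V. de Silva and L.-H. Lim, ``Tensor rank and the ill-posedness of the best low-rank approximation problem,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 30, 2008.
\bibitem{tong} T. Tong, C. Ma, and Y. Chi, ``Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{precgd} G. Zhang, S. Fattahi, and R. Y. Zhang, ``Preconditioned gradient descent for overparameterized nonconvex Burer--Monteiro factorization with global optimality certification,'' arXiv:2206.03345.
\bibitem{xu} X. Xu, Y. Shen, Y. Chi, and C. Ma, ``The power of preconditioning in overparameterized low-rank matrix sensing,'' arXiv:2302.01186.
\bibitem{liumat} Z. Liu, Z. Han, Y. Tang, S. Tang, and Y. Wang, ``Efficient over-parameterized matrix sensing from noisy measurements via alternating preconditioned gradient descent,'' arXiv:2502.00463.
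\bibitem{liu} Z. Liu, Z. Han, Y. Tang, J. Fan, and Y. Wang, ``Efficient low-tubal-rank tensor estimation via alternating preconditioned gradient descent,'' arXiv:2512.07490.
\bibitem{luo} Y. Luo and A. R. Zhang, ``Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay,'' \emph{Ann. Statist.}, vol. 52, 2024.
\bibitem{agyei} E. Agyei-Kodie, L. Huang, S. Li, and X. Liang, ``Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing,'' arXiv:2609.37865.
\bibitem{diaz} M. D\'iaz, L. Jiang, and A. G. Labassi, ``Preconditioned subgradient method for composite optimization: overparameterization and fast convergence,'' arXiv:2509.11486.
\bibitem{usch12} A. Uschmajew, ``Local convergence of the alternating least squares algorithm for canonical tensor approximation,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 33, 2012.
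\bibitem{usch15} A. Uschmajew, ``A new convergence proof for the higher-order power method and generalizations,'' arXiv:1407.4586.
\bibitem{mitchell} B. C. Mitchell and D. S. Burdick, ``Slowly converging PARAFAC sequences: swamps and two-factor degeneracies,'' \emph{J. Chemometrics}, vol. 8, 1994.
\bibitem{mohlenkamp} M. J. Mohlenkamp, ``The dynamics of swamps in the canonical tensor approximation problem,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol. 18, 2019.
\bibitem{espig} M. Espig, W. Hackbusch, and A. Khachatryan, ``On the convergence of alternating least squares optimisation in tensor format representations,'' arXiv:1506.00062.
\bibitem{arv} D. Arvanitakis, V. Srinivas, and A. Vijayaraghavan, ``Guarantees for alternating least squares in overparameterized tensor decompositions,'' in \emph{Proc. NeurIPS}, 2025.
\bibitem{lp} B. Lovitz and F. Petrov, ``A generalization of Kruskal's theorem on tensor decomposition,'' \emph{Forum Math. Sigma}, vol. 11, 2023.
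\bibitem{kruskal} J. B. Kruskal, ``Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics,'' \emph{Linear Algebra Appl.}, vol. 18, 1977.
\bibitem{mz} D. Mirandola and G. Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{bcv} A. Bhaskara, M. Charikar, and A. Vijayaraghavan, ``Uniqueness of tensor decompositions with applications to polynomial identifiability,'' in \emph{Proc. COLT}, 2014.
\bibitem{bv} P. Breiding and N. Vannieuwenhoven, ``The condition number of join decompositions,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 39, 2018.
\bibitem{evert} E. Evert and L. De Lathauwer, ``Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 43, 2022.
\bibitem{debarre} O. Debarre, ``Fulton--Hansen and Barth--Lefschetz theorems for subvarieties of abelian varieties,'' \emph{J. Reine Angew. Math.}, vol. 467, 1995.
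\bibitem{heintz} J. Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol. 24, 1983.
\bibitem{mumford} D. Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.
\end{thebibliography}

\appendices

\section{Preliminaries}
We use three standard facts. For the first two, see \cite{heintz,mumford}.

(F1) Each irreducible component of the zero set of $p$ polynomials of degree at most $d$ on $\C^M$ has dimension at least $M-p$ and degree at most $d^p$. If $M>p$, cutting by hyperplanes gives an irreducible curve of degree at most $d^p$ through any given point of the zero set.

(F2) An irreducible affine complex curve of degree at most $D$ is path connected and unbounded. Its normalization is a connected Riemann surface that maps properly onto it. A nonconstant coordinate takes each value at most $D$ times on this surface. Any two coordinates satisfy a nonzero polynomial equation of degree at most $D$.

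(F3) If two matrices $B,B'$ have $p$ columns and $B{B'}^\top=0$, then $\operatorname{rank}B+\operatorname{rank}B'\le p$.

\section{Proof of Lemma~\ref{lem:loop}}\label{app:loop}
Let $D$ bound the degrees. Choose a closed polydisc of radius $\delta>0$ around the limit point, on which no coordinate vanishes. By (F2), $\Gamma$ contains a path inside the polydisc from the given point to the boundary. For most $\nu$, one fixed coordinate, say $u_1$, maps this path onto a connected set of diameter at least $\delta/2$.

For each $k\ne1$, choose a polynomial $R_k(u_1,u_k)$ of degree at most $D$ and unit coefficient norm that vanishes on $\Gamma$. Its limit is nonzero, so we can write
\[
\lim R_k(t,u)=\sum_{l=l_0}^{l_1}c_{kl}(t)u^l,\qquad c_{kl_0},c_{kl_1}\not\equiv0,
\]
with $l_0,l_1$ depending on $k$. Let $B$ be the finite set consisting of $0$ and the zeros of all these extreme coefficients.

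A connected set of diameter at least $\delta/2$ cannot be covered by $|B|$ discs of radius $\delta/(8|B|)$. So the path contains a point whose first coordinate has a limit $t_0\notin B$. Choose a connected open set $\Omega$, with compact closure in $\C\setminus B$, that contains $t_0$ and an annulus $\rho_1<|t|<\rho_2$.

The extreme coefficients are bounded away from zero on $\overline\Omega$. Hence, for a sufficiently large fixed $C$, no $\lim R_k$ has a zero with $t\in\overline\Omega$ and $|u|\in\{C^{-1},C\}$. By uniform convergence, the same holds for every $R_k$ and most $\nu$. We also take $C$ so large that all coordinates on the polydisc, and all points of $\overline\Omega$, have modulus in $(C^{-1},C)$.

Let $\Sigma$ be the part of the normalization of $\Gamma$ on which $u_1\in\Omega$ and $C^{-1}<|u_k|<C$ for all $k$. It is nonempty for most $\nu$. No coordinate has modulus $C^{\pm1}$ over $\overline\Omega$, so $u_1:\Sigma\to\Omega$ is proper. It is therefore a branched covering, of some degree $e$ with $1\le e\le D$. For all but finitely many $\rho\in(\rho_1,\rho_2)$, the preimage $\ell_\rho$ of the circle $|t|=\rho$ is a finite union of smooth loops with
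\[
\oint_{\ell_\rho}du_1/u_1=2\pi\mathrm i\,e\ne0 .
\]

To bound the length, let $dS$ be area in the $u_1$-plane, pulled back to $\Sigma$. Each $u_k$ is constant or takes each value at most $D$ times. Thus $\int_\Sigma|du_k/du_1|^2dS\le D\pi C^2$ for every $k$, including $k=1$. By Cauchy--Schwarz,
\[
\int_{\rho_1}^{\rho_2}\operatorname{length}(\ell_\rho)\,d\rho\le\sum_k\int_\Sigma\Big|\frac{du_k}{du_1}\Big|dS\le ND\pi C^2 .
\]
So some $\ell=\ell_\rho$ has length bounded independently of $\nu$. Its winding numbers are then bounded integers, and hence constant for most $\nu$. Enlarging $C$ completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
Extend dot products and tensors multilinearly to complex vectors. Fix real vectors $v=(v_1,\dots,v_d)$ with $v_m\cdot\lim x_{mj}\ne0$ for all $m,j$.

\textbf{Step 1: a curve on which $n-1$ terms are constant.}
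Let $H_m$ be the complex span of the vectors $\lim x_{mj}$, $j\in[n]$. Consider the affine space of tuples $v'$ with
\[
v_m'-v_m\in H_m,\qquad (v_m'-v_m)\cdot x_{m1}=0\quad(m\in[d]).
\]
Its dimension is at least $\sum_m(\delta_m-1)\ge n-1$, and $\U_1(v')=\U_1(v)$ on it. Impose the $n-2$ further equations
\[
\U_j(v')=\U_j(v),\qquad 2\le j\le n-1 .
\]
By (F1), the solution set contains an irreducible curve through $v$ of degree at most $d^{n-2}$.

Use the coordinates $u_{mj}=v_m'\cdot x_{mj}$. The map $h\mapsto(h\cdot\lim x_{mj})_j$ is injective on $H_m$, because $H_m$ is spanned by these real vectors. So for most $\nu$, the map $v'\mapsto u$ is an affine embedding whose inverse has a bounded Lipschitz constant.

Lemma~\ref{lem:loop} now gives loops $\ell$ of bounded length on the curve, along which $v'$ and all $1/u_{mj}$ are bounded. Choose a mode $m$ whose winding numbers
\[
a_j=\frac1{2\pi\mathrm i}\oint_\ell\frac{du_{mj}}{u_{mj}}
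\]
are not all zero. We have $a_1=0$, since $u_{m1}$ is constant.

\textbf{Step 2: integration.}
Take any $w\in\R^n$ and put $\E=\sum_jw_j\U_j$. The curve and the loops do not depend on $w$. By multilinearity,
\[
\E(v_1',\dots,dv_m',\dots,v_d')=\sum_jw_j\U_j(v')\frac{du_{mj}}{u_{mj}} .
\]
The integral of the left side over $\ell$ is $O(\|\E\|)$. On the right, $\U_j(v')=\U_j(v)$ for $j<n$. For the last term, this gives
\[
w_n\U_n(v')-w_n\U_n(v)=\E(v')-\E(v)=O(\|\E\|).
\]
Hence, for most $\nu$ and all $w$,
\begin{equation}
\Big|\sum_ja_jw_j\U_j(v)\Big|\le C(v)\Big\|\sum_jw_j\U_j\Big\| .
\label{eq:test}
\end{equation}

\textbf{Step 3: removing the test vector.}
To almost every real $v$ we have assigned a nonzero $a\in\mathbb Z^n$ with $a_1=0$. There are countably many such $a$, and the zero set of a nonzero multilinear form has measure zero. So for one fixed $a$, the corresponding tensors $v_1\otimes\cdots\otimes v_d$ span the whole tensor space. Applying \eqref{eq:test} to a basis among them gives, for most $\nu$ and all $w$,
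\[
\Big\|\sum_ja_jw_j\U_j\Big\|\le C\Big\|\sum_jw_j\U_j\Big\| .
\]
Since $w$ is arbitrary, this can be iterated. It therefore holds, with another constant, when $a_j$ is replaced by $p(a_j)$ for any fixed polynomial $p$. Choose $p(0)=1$ and $p(a_j)=0$ for $a_j\ne0$. The set $I=\{j:a_j=0\}$ is nonempty and proper, and it has the required property.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:kruskal}}\label{app:kruskal}
Consider a sequence of weights, of terms $\Z_1,\dots,\Z_r$ and of numbers $\varepsilon\ge0$ such that
\[
\Big\|\sum_j\Z_j-\X_\star\Big\|=O(\varepsilon),\qquad \varepsilon=o(\sigma_{\min}).
\]
Call a subset of the list $\Z_1,\dots,\Z_r,-\Y_1,\dots,-\Y_{r_\star}$ \emph{small} if its sum is $O(\varepsilon)$. The whole list is small. Partition it into as many nonempty small subsets as possible, and call these \emph{groups}. A group has no nonempty proper small subset, since the complement of that subset in the group would also be small. In particular, a zero term forms its own group.

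Let a group have target indices $S$ and model indices $J$. If $|S|\le1$, then $|J|\ge1$, because no $\Y_i$ is $O(\varepsilon)$. If the group has at least two terms, Lemma~\ref{lem:split} shows that its limit directions satisfy
\begin{equation}
\sum_m(\delta_m-1)\le|S|+|J|-2 .
\label{eq:tight}
\end{equation}
Since $\delta_m\ge d_m(S)$, we obtain
\begin{equation}
|J|-|S|\ge\sum_m(d_m(S)-1)+2-2|S|\quad\text{if }|S|\ge2 .
\label{eq:count}
\end{equation}

Now suppose that the theorem fails with $C=\nu$ for every $\nu$. The counterexamples form a sequence as above, with $r=r_\star+s$. By \eqref{eq:lp} and \eqref{eq:count}, every group has $|J|-|S|\ge0$, and a group with $|S|\ge2$ has $|J|-|S|\ge s+1$. These differences sum to $s$, so every group has $|S|\le1$.

Collect the groups with $S=\emptyset$ into $J_0$. This gives the required partition with one fixed constant for most $\nu$, a contradiction. For the last assertion, $C\varepsilon<\sigma_{\min}$ forces $J_1,\dots,J_{r_\star}$ to be nonempty, so they are singletons when $s=0$.\hfill$\blacksquare$

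\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}
Suppose that the lemma fails for some $\theta$, and take a counterexample with $C_\theta=\nu$ for each $\nu$. Then $\varepsilon>0$, $\varepsilon=o(\sigma_{\min})$ and $\Lambda=o(\varepsilon)$. Put
\[
\N=\lim\E/\varepsilon,\qquad \mathbb S=\lim\T_1+\lim\T_2+\lim\T_3 .
\]
It suffices to show $\N\in\mathbb S$. Indeed, if $\N=\sum_m\N_m$ with $\N_m\in\lim\T_m$, then $\D_m=\varepsilon P_m\N_m$ satisfy the conclusion for most $\nu$.

Note that $\T_1$ and $\T_2$ are block spaces of $A^{(1)}$, and $\T_3$ is a block space of $A^{(2)}$.

\textbf{Step 1: the possible groups.}
Form the groups of Appendix~\ref{app:kruskal} for $A^{(1)}$. By \eqref{eq:count} and Assumption~\ref{as:k}, $|J|-|S|\ge1$ when $|S|\ge2$. If $r=r_\star+1$, then also $|J|-|S|\ge2$ when $|S|\ge3$. So every group has type $(|S|,|J|)=(1,1)$, with at most one exception. The exception occurs only if $r=r_\star+1$, and its type is $(0,1)$, $(1,2)$ or $(2,3)$.

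For a group $G$, define
\[
\X_G=\sum_{j\in J}\Z_j,\qquad \N_G=\lim\frac1\varepsilon\Big(\X_G-\sum_{i\in S}\Y_i\Big).
\]
Then $\N=\sum_G\N_G$. Let $V_m=\operatorname{span}\{y_{mi}:i\in S\}$, and let $Q_m$ project mode $m$ orthogonally onto $V_m^\perp$. Let $\K_{m,G}$ be the span of the matrices obtained by deleting factor $m$ from the $\Z_j$, $j\in J$.

We write $\R^{n_m}\otimes\K$ for the tensors whose mode-$m$ slices all lie in $\K$. Since $Q_m$ annihilates the target terms of $G$,
\begin{equation}
Q_m\N_G=\lim Q_m\X_G/\varepsilon\in\R^{n_m}\otimes\lim\K_{m,G}.
\label{eq:Q}
\end{equation}

\textbf{Step 2: tangent spaces of the target terms.}
Let $M_{mi}$ be the outer product of the two directions of $\Y_i$ outside mode $m$. Any two directions in one mode are independent, by Assumption~\ref{as:k}. For $i\in S$, we can therefore contract the group sum in mode $m$ with a fixed vector that isolates $\Y_i$. This gives
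\begin{equation}
\operatorname{dist}(\sigma_iM_{mi},\K_{m,G})=O(\varepsilon).
\label{eq:near}
\end{equation}
In particular, $M_{mi}\in\lim\K_{m,G}$. Use this for $m=1,2$, and use the same argument at $A^{(2)}$ for $m=3$. We obtain
\[
\T_\star:=\sum_{i,m}\R^{n_m}\otimes M_{mi}\subseteq\mathbb S .
\]

The nonzero rank-one tensors form a smooth cone, whose tangent space at $\Y_i$ is $\sum_m\R^{n_m}\otimes M_{mi}$. As $\varepsilon=o(\sigma_i)$, a group of type $(1,1)$ has $\N_G\in\T_\star$. A group of type $(0,1)$ has $\N_G\in\lim\T_1$. It remains to treat an exceptional group $G$ of type $(1,2)$ or $(2,3)$.

\textbf{Step 3: type $(1,2)$.}
Let $S=\{i\}$. We claim that $\lim\K_{m,G}$ lies in the tangent space to the rank-one matrices at $M_{mi}$.

By \eqref{eq:tight}, the limit directions of each model term differ from those of $\Y_i$, up to sign, in at most one mode. The two normalized generators of $\K_{m,G}$ therefore have limits in this tangent space. If one of the limits is not parallel to $M_{mi}$, then together with $M_{mi}$ it spans $\lim\K_{m,G}$. Otherwise, after sign changes both generators tend to $M_{mi}$. Their normalized difference, if it is nonzero, then has a tangent limit. This proves the claim.

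For $\{m,m',m''\}=\{1,2,3\}$, the claim says that
\begin{equation}
Q_{m'}Q_{m''}\big(\lim\K_{m,G}\big)=0 .
\label{eq:kill}
\end{equation}
By \eqref{eq:Q}, $Q_1Q_2Q_3\N_G=0$. So $\N_G$ has components only in the eigenspaces of $Q_1+Q_2+Q_3$ with eigenvalues $0$, $1$ and $2$. The first two lie in $\T_\star$. Hence
\begin{equation}
\N_G-\tfrac12\textstyle\sum_mQ_m\N_G\in\T_\star .
\label{eq:typeB}
\end{equation}

\textbf{Step 4: type $(2,3)$.}
Let $S=\{1,2\}$. We claim that $\lim\K_{m,G}\subseteq V_{m'}\otimes V_{m''}$ for every $m$. If not, we may assume by symmetry that some $M\in\lim\K_{1,G}$ has $Q_2M\ne0$. Then $M_{11},M_{12},M$ form a basis of $\lim\K_{1,G}$.

Choose a fixed vector $g$ with $Q_2Mg\ne0$ that is not orthogonal to the limit of the third direction of any term of $G$. Multiplication by $g$ is injective on $\lim\K_{1,G}$. So for most $\nu$,
\begin{equation}
\|\Z\|\le C\|\Z\times_3g\|\qquad(\Z\in\R^{n_1}\otimes\K_{1,G}).
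\label{eq:inj}
\end{equation}

Choose also $h$ with $h\cdot y_{31}=0$ and $h\cdot y_{32}\ne0$. Denote the five signed terms of $G$ by $\U_1,\dots,\U_5$, and their third factors by $c_1,\dots,c_5$. Put
\[
t_l=\frac{c_l\cdot h}{c_l\cdot g},\qquad \mathcal R_k=\sum_{l=1}^5t_l^k\,\U_l .
\]
The $t_l$ are bounded, $\mathcal R_0=O(\varepsilon)$, and $\mathcal R_{k+1}\times_3g=\mathcal R_k\times_3h$. By \eqref{eq:near}, each $\mathcal R_k$ is within $O(\varepsilon)$ of $\R^{n_1}\otimes\K_{1,G}$. Induction with \eqref{eq:inj} gives $\mathcal R_k=O(\varepsilon)$ for $0\le k\le4$.

The set $I=\{l:\lim t_l=0\}$ contains exactly one of the two target terms. The polynomials
\[
p_1(t)=\prod_{l\in I}(t-t_l),\qquad p_2(t)=\prod_{l\notin I}(t-t_l)
\]
have coprime limits. Hence $\alpha p_1+\beta p_2=1$ for polynomials $\alpha,\beta$ with bounded coefficients and $\deg(\beta p_2)\le4$. The polynomial $\beta p_2$ equals $1$ at $t_l$ for $l\in I$, and $0$ at the other $t_l$. Thus $\sum_{l\in I}\U_l=O(\varepsilon)$. This contradicts the minimality of $G$ and proves the claim.

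In particular, \eqref{eq:kill} holds for this type too. By \eqref{eq:Q}, $Q_mQ_{m'}\N_G=0$ for $m\ne m'$. Therefore
\begin{equation}
\N_G-\textstyle\sum_mQ_m\N_G\in V_1\otimes V_2\otimes V_3\subseteq\T_\star .
\label{eq:typeC}
\end{equation}
The inclusion holds because each $y_{1i}\otimes y_{2j}\otimes y_{3k}$ with $i,j,k\in\{1,2\}$ has a repeated index.

\textbf{Step 5: following the group through the sweep.}
By \eqref{eq:Q}, $Q_m\N_G\in\lim\T_m$ for $m=1,2$. In view of \eqref{eq:typeB} and \eqref{eq:typeC}, we only need the same for $m=3$.

We first show that the spaces $\lim\K_{2,G'}$, over all groups $G'$, form a direct sum. Otherwise there are a nonempty set $S'$ disjoint from $S$ and nonzero numbers $\omega_i$ with
\[
\sum_{i\in S'}\omega_i\,y_{1i}y_{3i}^\top\in\lim\K_{2,G}.
\]
By \eqref{eq:kill}, $\sum_{i\in S'}\omega_i(Q_1y_{1i})(Q_3y_{3i})^\top=0$. For $S''=S\cup S'$, fact (F3) gives
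\[
(d_1(S'')-|S|)+(d_3(S'')-|S|)\le|S'| .
\]
Since $d_2(S'')\le|S''|$, we get $D(S'')\le2|S''|+|S|$. This contradicts Assumption~\ref{as:k} both for $|S|=1$ and for $|S|=2$.

Now write $\X^{(2)}-\X^{(1)}=\sum_{G'}\Delta_{G'}$, where $\Delta_{G'}\in\R^{n_2}\otimes\K_{2,G'}$ is the change in the model terms of $G'$. The limiting sum is direct, so $\|\Delta_G\|=O(\Lambda)=o(\varepsilon)$. The tensor $\X_G+\Delta_G$ is a sum of terms of $A^{(2)}$, so $Q_3(\X_G+\Delta_G)\in\T_3$. Dividing by $\varepsilon$ and taking the limit gives $Q_3\N_G\in\lim\T_3$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $\theta=\mu/(4L)$ and $C=C_\theta$ from Lemma~\ref{lem:sweep}. Consider one sweep, in the notation of that lemma, with
\[
8\xi/\mu\le\varepsilon\le\sigma_{\min}/C .
\]
Every tensor in the linear space $\R\X_\star+\T_1+\T_2+\T_3$ has rank at most $4r$. On this space, $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

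Both algorithms satisfy
\[
\|P_m\nabla f(\X^{(m-1)})\|\le\frac{2L}\gamma\|\X^{(m)}-\X^{(m-1)}\| .
\]
For APGD this follows from $\Pi\succeq P_m/2$. For ALS it follows from $P_m\nabla f(\X^{(m)})=0$. By the Lipschitz bound, $\|P_m\nabla f(\X^{(0)})\|\le4L\Lambda/\gamma$.

If $\Lambda\le\varepsilon/C$, Lemma~\ref{lem:sweep} gives
\begin{align*}
\mu\varepsilon^2&\le\langle\nabla f(\X^{(0)})-\nabla f(\X_\star),\E\rangle\\
&\le\frac{12LC}\gamma\Lambda\varepsilon+(L\varepsilon+\xi)\theta\varepsilon+\xi\varepsilon\\
&\le\frac{12LC}\gamma\Lambda\varepsilon+\frac\mu2\varepsilon^2 .
\end{align*}
Thus $\Lambda\ge c\varepsilon$ with $c=\gamma\mu/(24LC)$. The same bound is immediate if $\Lambda>\varepsilon/C$.

By \eqref{eq:descent}, the sweep lowers $f$ by at least $b\mu c^2\varepsilon^2/3$. Moreover,
\[
f(\X^{(0)})-f(\X_\star)\le\xi\varepsilon+L\varepsilon^2/2\le L\varepsilon^2 .
\]
Write $F_t=f(\X_t)-f(\X_\star)$ and $\varepsilon_t=\|\X_t-\X_\star\|$. We have shown that $F_{t+1}\le q^2F_t$ whenever $8\xi/\mu\le\varepsilon_t\le\sigma_{\min}/C$, where
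\[
q^2=1-\frac{b\mu c^2}{3L}\in(0,1).
\]
If instead $\varepsilon_t<8\xi/\mu$, then $F_{t+1}\le F_t\le40L\xi^2/\mu^2$.

Assumption~\ref{as:f} also gives
\[
F_0\le L\varepsilon_0^2+\frac{\xi^2}{2L},\qquad \varepsilon_t^2\le\frac{4F_t}\mu+\frac{4\xi^2}{\mu^2}.
\]
Set $\rho=\sqrt{\mu/L}/(13C)$. Induction on $t$ now yields
\[
F_t\le q^{2t}L\varepsilon_0^2+\frac{40L\xi^2}{\mu^2},\qquad
\varepsilon_t\le\sqrt{\frac L\mu}\Big(2q^t\varepsilon_0+\frac{13\xi}\mu\Big).
\]
Indeed, the first bound implies the second. The second gives $\varepsilon_t\le\sigma_{\min}/C$, which allows the next step of the induction.\hfill$\blacksquare$

\end{document}
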